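\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{prp}{Proposition}
\newtheorem{thm}[prp]{Theorem}
\newtheorem{cor}[prp]{Corollary}
\newtheorem{lem}[prp]{Lemma}
\newenvironment{pf}{\noindent{\it Proof. }}{\hfill$\Box$\smallbreak}
\newenvironment{pf*}[1]{\smallbreak\noindent{\it #1}}{\hfill$\Box$\smallbreak}
\newcounter{remark}
\newenvironment{rmk}{\addtocounter{remark}{1}\smallbreak\noindent
  {\em Remark \theremark.}}{\smallbreak}
\newcommand{\realR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cond}{\operatorname{cond}}

\begin{document}
\title{Robust Certainty Equivalence Control\\ in the Presence of Estimator Windup}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rantzer has proposed that a certainty equivalence controller based on a data-driven Riccati equation should robustly stabilize all linear plants whose Riccati solution is below a given bound. This set contains uncontrollable plants, which no excitation can make identifiable.

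We prove the claim for state feedback and the unmodified least squares estimator with any forgetting factor $\lambda\in[1/2,1)$. The controller makes a finite, sufficiently large number $h$ of Riccati iterations, saturates its input in proportion to the data, and adds an arbitrarily small excitation. The state converges exponentially for all unmodeled dynamics whose exponentially weighted gain is below a positive, although very small, bound.

We also determine the price of estimator windup. For bounded disturbances and large $t$, the peak up to time $t$ is at most $\exp O(\sqrt{ht\log(1/\lambda)})$. A second order plant attains this order for every excitation that is small relative to the data. If the Riccati equation is solved exactly, its peak is exponential in $t$. In neither case is the gain finite. For finite, sufficiently large $h$, a small regularization proportional to the data restores finite gain on the whole set.
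\end{abstract}

\section{Introduction}
Least squares estimation followed by certainty equivalence design is the basic architecture of self-tuning control \cite{aw73}. With exponential forgetting it has a well known weakness. Information decays in directions that are not excited, the estimator winds up, and the closed loop may burst \cite{fky81,anderson85}. Unmodeled dynamics can also cause instability \cite{rohrs85}. The standard remedies are to excite the whole regressor, or to modify the estimator by projection, normalization, leakage or dead zones \cite{is96}. Over-parametrized plants have called for special schemes \cite{kl96}. Unmodified least squares is best understood without forgetting, for martingale noise and minimum variance control \cite{guo95,liu26}.

Worst-case gain bounds are known for other architectures. They are obtained with gradient type estimators on suitably restricted parameter sets in \cite{ms18,bartos25}, by exhaustive switching in \cite{cp88}, and by large probing inputs for fully actuated plants in \cite{cghm21}.

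Rantzer \cite{rantzer23} returned to plain least squares with forgetting. He introduced the set $\mathcal M_\beta$ of plants with Riccati solution at most $\beta^2I$, and stated the goal of proving that a suitable certainty equivalence controller robustly stabilizes $\mathcal M_\beta$ for every $\beta$. His theorem applies while the parameter error is small, and the plan was to keep it small by excitation. This cannot be done on all of $\mathcal M_\beta$, because the set contains uncontrollable plants.

We reach the goal by showing that the control \emph{action} is accurate at most time steps, however wrong the model may be. The resulting closed loop bound grows more slowly than any power of the condition number of the data. This gives robust stability with the estimator of \cite{rantzer23} unchanged, and a bound on bursts that we show to be sharp. To our knowledge, neither result has been available for least squares with forgetting. The robustness margin is much smaller than those of \cite{cp88,cghm21}.

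Several ingredients are borrowed. Receding horizon design from least squares estimates is the idea of generalized predictive control \cite{cmt87}. Excitation that scales with the signals appears in \cite{ks86}, and our rule for its direction is sequential D-optimal design \cite{wynn70}. Determinant arguments for counting informative samples are standard \cite{lw82,as11}. For noise-free data, \cite{yu21} shows that prediction is possible without controllability.

\section{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $|x|_P=(x^\top Px)^{1/2}$. For $\Sigma\succ0$, let $\cond\Sigma=\|\Sigma\|\|\Sigma^{-1}\|$. The state $x_t\in\realR^n$ and input $u_t\in\realR^m$ are stacked in $z_t=(x_t,u_t)\in\realR^d$, $d=n+m$. Blocks of $d\times d$ matrices carry superscripts $x$ and $u$. For a sequence $w$,
\[
 \|w\|_t^2:=\sum_{k=0}^{t-1}\lambda^{t-1-k}|w_k|^2 .
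\]
For $Q\succeq I$, put $\mathcal P(Q):=Q^{xx}-Q^{xu}(Q^{uu})^{-1}Q^{ux}$ and $\mathcal K(Q):=-(Q^{uu})^{-1}Q^{ux}$. Thus $\min_u|(x,u)|_Q^2=|x|^2_{\mathcal P(Q)}$, with minimizer $u=\mathcal K(Q)x$. The letters $c,C$ denote positive constants that depend at most on $\beta$ and may change between occurrences.

\section{A Data-driven Riccati Iteration}
Let $\Theta=\begin{bmatrix}A&B\end{bmatrix}$. The Riccati equation for the cost $\sum_t|z_t|^2$ can be written
\begin{align}
  Q=I+\Theta^\top\mathcal P(Q)\Theta .\label{eq:ric}
\end{align}
Data enter through the correlation matrices
\begin{align}
  \Sigma_{t+1}&=\lambda\Sigma_t+z_tz_t^\top+\eta|z_t|^2I,&\Sigma_0&\succ0,\label{eq:S}\\
  \hat\Sigma_{t+1}&=\lambda\hat\Sigma_t+x_{t+1}z_t^\top,&\hat\Sigma_0&=0,\label{eq:Shat}
\end{align}
where $\eta\ge0$. The estimator of \cite{rantzer23} is the case $\eta=0$, which we call \emph{unmodified}. The parameter estimate and the regularizing part of $\Sigma_t$ are
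\[
 \hat\Theta_t:=\hat\Sigma_t\Sigma_t^{-1},\qquad R_t:=\lambda^t\Sigma_0+\eta\|z\|_t^2I .
\]
The data-driven Riccati equation of \cite{rantzer23} reads
\begin{align}
  \Sigma_t(Q_t-I)\Sigma_t=\hat\Sigma_t^\top\mathcal P(Q_t)\hat\Sigma_t,\qquad Q_t\succeq I.\label{eq:ddr}
\end{align}
We use $h$ steps of the corresponding value iteration:
\begin{align}
  \Sigma_t(Q_t^{i+1}-I)\Sigma_t=\hat\Sigma_t^\top\mathcal P(Q_t^{i})\hat\Sigma_t,\qquad Q_t^0=I,\label{eq:iter}
\end{align}
and set $K_t:=\mathcal K(Q_t^h)$. This gain is defined for all data. By dynamic programming, $K_tx_t$ is the first input in the solution of
\begin{align}
  \min\sum_{k=0}^{h-1}\big(|\hat u_k|^2+|\hat x_{k+1}|^2\big),\quad
  \hat x_{k+1}=\hat\Theta_t\begin{bmatrix}\hat x_k\\ \hat u_k\end{bmatrix},\label{eq:mpc}
\end{align}
with $\hat x_0=x_t$. We write $\bar K_h$ for the gain obtained when $\hat\Theta_t$ is replaced by $\Theta$. The notation $h=\infty$ means that $K_t=\mathcal K(Q_t)$ with $Q_t$ from \eqref{eq:ddr}.

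\section{Problem formulation}
The plant is
\begin{align}
  x_{t+1}=Ax_t+Bu_t+w_t,\qquad t\ge0.\label{eq:plant}
\end{align}
As in \cite{rantzer23}, a number $\beta>1$ is given and $(A,B)$ belongs to the set $\mathcal M_\beta$ of pairs for which \eqref{eq:ric} has a solution with $I\preceq Q\preceq\beta^2I$. With $P:=\mathcal P(Q)$, this implies $I\preceq P\preceq\beta^2I$ and $\|\Theta\|\le\beta$. The disturbance $w$ is arbitrary and may include unmodeled dynamics.

The size of the data is measured by
\[
  r_t:=\big(|x_t|^2+\|z\|_t^2\big)^{1/2}.
\]
The controller is
\begin{align}
  u_t=v_t+\epsilon_t.\label{eq:ctrl}
\end{align}
Here $v_t$ is the projection of $K_tx_t$ on the ball of radius $\beta r_t$. The excitation $\epsilon_t$ is $\pm\sigma r_t$ times a coordinate vector in $\realR^m$. Among these $2m$ candidates we take any one that maximizes
\[
  \ell_t:=|z_t|_{\Sigma_t^{-1}} .
\]
Except in Theorem~\ref{thm:lower}, the design parameters satisfy
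\begin{align}
  \tfrac12\le\lambda<1,\quad \beta^2\log(2\beta^2)\le h<\infty,\quad 0<\sigma\le\frac{\mu}{8\beta},\label{eq:design}
\end{align}
where $\mu:=\frac12\min\{1-\lambda,1/(4\beta^2)\}$. We put $\alpha:=e^{-\mu/4}$ and note that
\begin{align}
  \lambda\le\alpha^2,\qquad \log(1/\lambda)\le8\beta^2\mu.\label{eq:mu}
\end{align}

The analysis cannot rely on a small parameter error. For example,
\begin{align}
  A=\begin{bmatrix}3&0\\0&a\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix}\label{eq:ex}
\end{align}
belongs to $\mathcal M_{10}$ for $|a|\le1/2$, since $\|Q\|=46+5\sqrt{85}<100$. If $x_0=(1,0)$ and $w=0$, the second row of $\hat\Theta_t$ stays zero. Hence $\|\hat\Theta_t-\Theta\|\ge|a|$ for all $t$, whatever the input. Uncontrollable plants also arise whenever the state consists of past inputs and outputs and more lags are used than necessary.

\section{Main Results}
The combined size of disturbance and regularization is
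\[
  \omega_t:=\big(\|w\|_t^2+\beta^2\tr R_t\big)^{1/2}.
\]
The first theorem concerns one time step. It compares the applied feedback with the one that would be used if the plant were known.

\begin{thm}\label{thm:step}
Let $(A,B)\in\mathcal M_\beta$ be controlled by \eqref{eq:ctrl}, with parameters satisfying \eqref{eq:design} and any $\eta\ge0$. For every disturbance and every $t$,
\begin{align}
  |v_t-\bar K_hx_t|\le\left(\frac{10\beta^2\sqrt m\,(1+\ell_t)}{\sigma}\right)^{2h}\omega_t.\label{eq:step}
\end{align}
\end{thm}

\begin{rmk}
The corresponding result \cite[Theorem~1]{rantzer23} assumes that $(\hat\Sigma_t-\Theta\Sigma_t)\Sigma_t^{-1}$ is small. We use only $(\hat\Sigma_t-\Theta\Sigma_t)\Sigma_t^{-1/2}$, whose norm never exceeds $\omega_t$. This suffices because the data form a single trajectory. Every successor state except the last is also a regressor, so predictions remain in the directions covered by the data.
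\end{rmk}

The bound \eqref{eq:step} is poor when $\ell_t$ is large, but then $\det\Sigma_t$ grows by a large factor. Counting such steps gives the closed loop bound below, in which $\kappa_t:=\max_{k\le t}\cond\Sigma_k$.

\begin{thm}\label{thm:loop}
There is $C=C(\beta)$ such that the following holds under the assumptions of Theorem~\ref{thm:step}. For $\theta\in(0,1]$, put $\gamma_\theta:=(e^{Cd/\theta}/\sigma)^{3h}$. Then, for every disturbance and every $t$,
\[
  r_t\le\gamma_\theta\,\kappa_t^{\theta}\max\Big\{\alpha^t|x_0|,\ \max_{k\le t}\alpha^{t-k}\Big(\omega_k-\frac{r_k}{\gamma_\theta}\Big)\Big\}.
\]
\end{thm}

Windup can make $\kappa_t$ grow exponentially. For small $\theta$, this growth is dominated by the decay $\alpha^t$. This gives the robust stabilization result sought in \cite{rantzer23}, together with a bound on bursts.

\begin{cor}\label{cor:plain}
Let $(A,B)\in\mathcal M_\beta$ be controlled by \eqref{eq:ctrl}, with parameters satisfying \eqref{eq:design} and with the unmodified estimator.

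(a) Put $\delta:=(\sigma e^{-Cd})^{3h}$. If for some $b\ge0$
\begin{align}
  \|w\|_t\le\delta\|z\|_t+b\lambda^{t/2}\qquad\text{for all }t,\label{eq:unmod}
\end{align}
then $|z_t|\le D(1+|x_0|+b)^2\alpha^{t/2}$. The constant $D$ depends only on the controller.

(b) Let $\Sigma_0=I$, $x_0=0$ and $|w_k|\le1$ for all $k$. With $W:=t\log(1/\lambda)$,
\begin{align}
  \max_{k\le t}|z_k|\le\exp\Big[C\Big(hd+h\log\frac1\sigma+\sqrt{hdW}\Big)\Big].\label{eq:burst}
\end{align}
\end{cor}

\begin{rmk}
Condition \eqref{eq:unmod} allows nonlinear and time-varying unmodeled dynamics, with $b$ accounting for their initial state. It holds with $b=0$ if $w=\Delta z$, where $\Delta$ starts at rest and has a proper transfer function that is analytic and bounded by $\delta$ outside the circle of radius $\sqrt\lambda$. No bound on $\hat\Theta_t$, $K_t$ or $\kappa_t$ is assumed.
\end{rmk}

The right hand side of \eqref{eq:burst} grows with $t$. The next theorem shows that this growth is real and that no other small excitation removes it. It also covers the unsaturated controller based on \eqref{eq:ddr}, which is the one studied in \cite{rantzer23}.

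\begin{thm}\label{thm:lower}
Consider the plant \eqref{eq:ex} with $a=0$ and $x_0=0$, and the unmodified estimator with $1/2\le\lambda<1$ and $0\prec\Sigma_0\preceq I$. Let $1\le h\le\infty$ and $u_t=v_t+\epsilon_t$, where
\begin{itemize}
\item $v_t$ is either $K_tx_t$ or its projection on a ball of radius at least $10r_t$ (it is arbitrary if $h=\infty$ and \eqref{eq:ddr} has no solution),
\item $\epsilon_t$ is given by any causal rule with $|\epsilon_t|\le r_t/4$.
\end{itemize}
Put $W:=t\log(1/\lambda)$. There are absolute constants $c,C>0$ such that some disturbance with $\sum_k|w_k|^2\le1$ gives
\[
  \max_{k\le t}|z_k|\ge
  \begin{cases}
    e^{c\sqrt{hW}}&\text{if }h<\infty\text{ and }W\ge Ch,\\
    e^{cW}&\text{if }h=\infty\text{ and }W\ge C.
  \end{cases}
\]
In particular, none of these controllers has finite $\ell_2$ gain.
\end{thm}

\begin{rmk}
Take $n=2$, $m=1$, $\beta\ge10$, $\Sigma_0=I$ and $W\ge Ch\log^2(1/\sigma)$. For the controller \eqref{eq:ctrl}, the two bounds then match. The worst peak over $\mathcal M_\beta$ and over disturbances bounded by one has a logarithm between $c\sqrt{ht\log(1/\lambda)}$ and $C\sqrt{ht\log(1/\lambda)}$. Solving the Riccati equation more accurately thus makes the worst bursts larger.
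\end{rmk}

\begin{rmk}
The square root can be understood as follows. After a quiet period, the disturbance lets the second state grow by a factor $g$ per step while keeping it tiny. The estimator attributes small errors to this state, and the predictor magnifies them roughly by $g^h$. Misleading the controller for $T$ steps takes $h\log g\approx T$, while the stored windup permits $T\log g\approx W$. Hence $T\approx\sqrt{hW}$.
\end{rmk}

Finite gain is recovered if the regularization is kept proportional to the data.

\begin{cor}\label{cor:gain}
Consider \eqref{eq:ctrl} with parameters satisfying \eqref{eq:design} and $0<\eta\le1/(d\beta^2\gamma_1^2)$. There is $G$, depending only on the controller, such that
\begin{align}
  \sum_{t=0}^{T}|z_t|^2\le G^2\Big(|x_0|^2+\tr\Sigma_0+\sum_{t=0}^{T-1}|w_t|^2\Big)\label{eq:gain}
\end{align}
for all $(A,B)\in\mathcal M_\beta$, all $w$ and all $T$. There is also $\rho>0$, depending only on the controller, such that \eqref{eq:gain} holds for all time-varying plants $\Theta_t\in\mathcal M_\beta$ with $\|\Theta_{t+1}-\Theta_t\|\le\rho$. If $\Sigma_0=I$ and $\eta$ has its largest value, then $G\le(e^{d}/\sigma)^{Ch}$.
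\end{cor}

By the small gain theorem, this controller tolerates all causal unmodeled dynamics of $\ell_2$ gain below $1/G$. An exponential dependence of $G$ on the dimension is unavoidable for any controller; see \cite{ch21} and the discussion in \cite{cghm21}.

\section{Concluding remarks}
The program of \cite{rantzer23} has the following outcome.
\begin{enumerate}
\item Certainty equivalence with the unmodified estimator robustly stabilizes $\mathcal M_\beta$ for every $\beta$, when the Riccati iteration is truncated and the input is saturated and excited as in \eqref{eq:ctrl}.
\item For $\beta\ge10$, these controllers do not have finite gain on all of $\mathcal M_\beta$. Neither another small excitation nor exact solution of \eqref{eq:ddr} changes this.
\item A small regularization proportional to the data gives the truncated controller finite gain.
\end{enumerate}
We do not claim that the margin $\delta$ has the best dependence on $\sigma$ or $\beta$. It also remains open whether Corollary~\ref{cor:plain}(a) has a counterpart for $h=\infty$.

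\section{Appendix: Proofs}

\begin{lem}\label{lem:ls}
Let $\Sigma_t,\hat\Sigma_t$ be generated by \eqref{eq:S}--\eqref{eq:Shat} from arbitrary data. For any matrix $\Phi$, with residuals $e_k=x_{k+1}-\Phi z_k$,
\begin{align}
  \|(\hat\Theta_t-\Phi)\Sigma_t^{1/2}\|^2\le\|e\|_t^2+\|\Phi R_t^{1/2}\|^2,\label{eq:ls}
\end{align}
and the same holds for each row separately. Moreover,
\begin{align}
  \hat\Theta_t\Sigma_t\hat\Theta_t^\top&\preceq\Sigma_t^{xx}+x_tx_t^\top,\label{eq:shift}\\
  \det\Sigma_{t+1}&\ge\lambda^d(1+\ell_t^2)\det\Sigma_t.\label{eq:det}
\end{align}
\end{lem}

\begin{pf}
Let $Z$ have the columns $\lambda^{(t-1-k)/2}z_k$, $k<t$, followed by the block $R_t^{1/2}$. Let $X$ have the columns $\lambda^{(t-1-k)/2}x_{k+1}$, followed by a zero block. Then $\Sigma_t=ZZ^\top$ and $\hat\Sigma_t=XZ^\top$, and $Z^\top\Sigma_t^{-1/2}$ has orthonormal columns. The identity
\[
 (\hat\Theta_t-\Phi)\Sigma_t^{1/2}=(X-\Phi Z)Z^\top\Sigma_t^{-1/2}
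\]
gives \eqref{eq:ls}. With $\Phi=0$ it gives
\[
 \hat\Theta_t\Sigma_t\hat\Theta_t^\top\preceq XX^\top=\sum_{k=1}^{t}\lambda^{t-k}x_kx_k^\top\preceq\Sigma_t^{xx}+x_tx_t^\top .
\]
Finally, \eqref{eq:det} follows from $\Sigma_{t+1}\succeq\lambda(\Sigma_t+z_tz_t^\top)$.
\end{pf}

\begin{lem}\label{lem:lip}
Let $\mathbf u$ minimize $|\mathbf u|^2+|\mathbf a+\mathbf B\mathbf u|^2$, and let $\hat{\mathbf u}$ be the minimizer for $(\hat{\mathbf a},\hat{\mathbf B})$. Then
\[
 |\hat{\mathbf u}-\mathbf u|\le\tfrac12|\hat{\mathbf a}-\mathbf a|+\tfrac54\|\hat{\mathbf B}-\mathbf B\|\,|\mathbf a| .
\]
\end{lem}

\begin{pf}
We have $\mathbf u=-\Psi\mathbf a$, where $\Psi=(I+\mathbf B^\top\mathbf B)^{-1}\mathbf B^\top$ has norm at most $1/2$. The derivative of $\Psi$ in the direction $\Delta$ is
\[
 (I+\mathbf B^\top\mathbf B)^{-1}\Delta^\top(I+\mathbf B\mathbf B^\top)^{-1}-\Psi\Delta\Psi,
\]
which has norm at most $\frac54\|\Delta\|$.
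\end{pf}

\begin{lem}\label{lem:lyap}
Let $(A,B)\in\mathcal M_\beta$ and $h\ge\beta^2\log(2\beta^2)$. Then $\|\bar K_h\|\le\beta$. For any input, $U_t:=(|x_t|_P^2+\frac14\|z\|_t^2)^{1/2}$ satisfies $r_t/2\le U_t\le\beta r_t$ and
\begin{align}
  U_{t+1}\le(1-\mu)U_t+\beta|u_t-\bar K_hx_t|+\beta|w_t|.\label{eq:U}
\end{align}
\end{lem}

\begin{pf}
Let $Q^0=I$ and $Q^{i+1}=I+\Theta^\top\mathcal P(Q^i)\Theta$. Put $q=1-\beta^{-2}$, so that $Q-I\preceq qQ$. As in \cite{lr06},
\[
 (1-q^{i+1})Q\preceq Q^i\preceq Q .
\]
Indeed, this holds for $i=0$. If it holds for $i$, then monotonicity and homogeneity of $\mathcal P$ give
\[
 Q\succeq Q^{i+1}\succeq I+(1-q^{i+1})(Q-I)\succeq(1-q^{i+2})Q .
\]
For $z=(x,\bar K_hx)$ we get $|z|^2\le|z|^2_{Q^h}\le|x|_P^2$, so $\|\bar K_h\|\le\beta$. Since $q^{h+1}\beta^2\le1/2$,
\[
 |z|^2+|\Theta z|_P^2=|z|_Q^2\le|z|^2_{Q^h}+\tfrac12|z|^2\le|x|_P^2+\tfrac12|z|^2 .
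\]
Hence, if $u_t=\bar K_hx_t$ and $w_t=0$,
\[
 U_{t+1}^2\le|x_t|_P^2-\tfrac14|x_t|^2+\tfrac\lambda4\|z\|_t^2\le(1-2\mu)U_t^2 .
\]
In general, $U_{t+1}$ is the norm of $(P^{1/2}x_{t+1},z_t/2,\sqrt\lambda\|z\|_t/2)$. An input deviation $e$ and a disturbance $w_t$ move this vector by at most $|e|_{Q^{uu}}+|w_t|_P$, which proves \eqref{eq:U}. The bounds on $U_t$ follow from $I\preceq P\preceq\beta^2I$.
\end{pf}

\begin{pf*}{Proof of Theorem~\ref{thm:step}.}
Both $v_t$ and $\bar K_hx_t$ have norm at most $\beta r_t$, so we may assume $\omega_t<r_t$. Divide all signals by $r_t$ and all correlation matrices by $r_t^2$, and write $\Sigma=\Sigma_t$. Then $r_t=1$ and $\tr\Sigma\le\|z\|_t^2+\omega_t^2\le2$. Put
\[
 L:=2\beta\sqrt m\,(1+\ell_t)/\sigma\ge2\beta .
\]

Every candidate $\epsilon$ for the excitation satisfies $|(x_t,v_t\pm\epsilon)|_{\Sigma^{-1}}\le\ell_t$. Half the sum and half the difference give $|(x_t,v_t)|_{\Sigma^{-1}}\le\ell_t$ and $|(0,\epsilon)|_{\Sigma^{-1}}\le\ell_t$. Thus $|(0,u)|_{\Sigma^{-1}}\le\sqrt m\,\ell_t|u|/\sigma$ for all $u$. As $|v_t|\le\beta$, it follows that
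\begin{align}
  |(0,u)|_{\Sigma^{-1}}\le L|u|,\qquad|(x_t,0)|_{\Sigma^{-1}}\le L.\label{eq:cover}
\end{align}

Let $|x|_*:=|x|_{(\Sigma^{xx})^{-1}}=\min_u|(x,u)|_{\Sigma^{-1}}$. The minimizer is $u=Jx$ with $J=\Sigma^{ux}(\Sigma^{xx})^{-1}$. From $J\Sigma^{xx}J^\top\preceq\Sigma^{uu}\preceq2I$ we get $|Jx|\le\sqrt2|x|_*$. Therefore
\begin{align}
  |(x,u)|_{\Sigma^{-1}}\le|x|_*+L|u-Jx|\le2L|x|_*+L|u|.\label{eq:lift}
\end{align}
By \eqref{eq:cover}, $x_tx_t^\top\preceq L^2\Sigma^{xx}$. Hence \eqref{eq:shift} gives, for all $z$,
\begin{align}
  |\hat\Theta_tz|_*\le\sqrt{1+L^2}\,|z|_{\Sigma^{-1}}\le\tfrac32L|z|_{\Sigma^{-1}}.\label{eq:prop}
\end{align}

Now take inputs with $|\hat u_k|\le1$ and an initial state equal to $x_t$ or $0$. Let $\hat x_k$ and $\bar x_k$ be the responses of the models $\hat\Theta_t$ and $\Theta$, and let $\hat z_k=(\hat x_k,\hat u_k)$. By \eqref{eq:cover}--\eqref{eq:prop},
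\[
 |\hat z_0|_{\Sigma^{-1}}\le2L,\qquad|\hat z_{k+1}|_{\Sigma^{-1}}\le3L^2|\hat z_k|_{\Sigma^{-1}}+L,
\]
so $|\hat z_k|_{\Sigma^{-1}}\le(2L)^{2k+1}$. In the identity
\[
 \hat x_{k+1}-\bar x_{k+1}=A(\hat x_k-\bar x_k)+(\hat\Theta_t-\Theta)\hat z_k,
\]
the last term has norm at most $\omega_t(2L)^{2k+1}$ by \eqref{eq:ls}. Induction gives $|\hat x_k-\bar x_k|\le\omega_t(2L)^{2k}$.

Write the stacked states at times $1,\dots,h$ as $\hat{\mathbf a}+\hat{\mathbf B}\mathbf u$ and $\mathbf a+\mathbf B\mathbf u$, where $\mathbf u$ is the stacked input and $\hat{\mathbf a},\mathbf a$ are the free responses from $x_t$. We have shown that $|\hat{\mathbf a}-\mathbf a|$ and $\|\hat{\mathbf B}-\mathbf B\|$ are at most $2\omega_t(2L)^{2h}$. Also $|\mathbf a|\le(2\beta)^h$. Lemma~\ref{lem:lip}, applied to \eqref{eq:mpc}, yields
\[
 |K_tx_t-\bar K_hx_t|\le\omega_t(2L)^{2h}\big(1+\tfrac52(2\beta)^h\big)\le\omega_t(5\beta L)^{2h}.
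\]
Projection on a ball containing $\bar K_hx_t$ does not increase this distance.
\end{pf*}

\begin{pf*}{Proof of Theorem~\ref{thm:loop}.}
Put $\Gamma:=6\beta^2$, $\Lambda:=\Gamma^{d(1+16\beta^2/\theta)}$ and
\[
 \delta_0:=\frac{\mu}{16\beta}\left(\frac{10\beta^2\sqrt m\,(1+\Lambda)}{\sigma}\right)^{-2h}.
\]
Since $\mu\ge8\beta\sigma$, we can choose $C(\beta)$ so that $\gamma_\theta\ge4\beta\Gamma^2/\delta_0$. Let $s\le t$ be the last time with $\omega_s\ge\delta_0r_s$, and let $s=0$ if there is none. Then $r_s\le(2/\delta_0)(\omega_s-r_s/\gamma_\theta)$ or $r_s=|x_0|$. It is therefore enough to prove
\begin{align}
  r_t\le2\beta\Gamma^2\kappa_t^\theta\alpha^{t-s}r_s,\label{eq:claim}
\end{align}
and we may assume $s<t$.

For $s\le k<t$ we have
\[
 \beta|w_k|\le\beta\omega_{k+1}\le\beta\delta_0r_{k+1}\le\tfrac\mu8U_{k+1}
\]
and $\beta|\epsilon_k|\le\frac\mu4U_k$. Thus \eqref{eq:U} gives
\[
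 (1-\tfrac\mu8)U_{k+1}\le(1-\tfrac{3\mu}4)U_k+\beta|v_k-\bar K_hx_k| .
\]
The last term is always at most $4\beta^2U_k$. Since $\mu\le1/8$, this implies $U_{k+1}\le\Gamma e^{-\mu/2}U_k$. If $k>s$ and $\ell_k\le\Lambda$, the last term is at most $\frac\mu8U_k$ by Theorem~\ref{thm:step}, and then $U_{k+1}\le e^{-\mu/2}U_k$. Let $N$ be the number of times $k$ with $s<k<t$ and $\ell_k>\Lambda$. We obtain
\begin{align}
  r_t\le2\beta\,\Gamma^{N+1}e^{-\mu(t-s)/2}r_s.\label{eq:N}
\end{align}

If $r_s=0$ we are done. Otherwise, use $\tr\Sigma_{s+1}\ge r_s^2/2$ and $\tr\Sigma_t\le r_t^2+\omega_t^2\le2r_t^2$. By \eqref{eq:N}, the ratio $\tr\Sigma_t/\tr\Sigma_{s+1}$ is at most $\Gamma^{2N+4}$. Hence \eqref{eq:det} gives
\[
 \lambda^{d(t-s)}\Lambda^{2N}\le\frac{\det\Sigma_t}{\det\Sigma_{s+1}}\le\big(\kappa_t\Gamma^{2N+4}\big)^d .
\]
Taking logarithms and using \eqref{eq:mu},
\[
 \frac{32\beta^2}{\theta}N\log\Gamma\le\log\kappa_t+4\log\Gamma+8\beta^2\mu(t-s).
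\]
Thus $\Gamma^N\le\Gamma\kappa_t^\theta e^{\mu(t-s)/4}$. Inserting this in \eqref{eq:N} proves \eqref{eq:claim}.
\end{pf*}

\begin{pf*}{Proof of Corollary~\ref{cor:plain}.}
Note that $|z_t|\le(\beta+2)r_t$. With $\bar r_t:=\max_{k\le t}r_k$ and $\eta=0$,
\begin{align}
  \kappa_t\le\lambda^{-t}\|\Sigma_0^{-1}\|\big(\|\Sigma_0\|+\bar r_t^2\big).\label{eq:kappa}
\end{align}

(a) Take $\theta=1/(64\beta^2)$ and $\delta=1/\gamma_\theta$. By \eqref{eq:mu}, $\lambda^{-\theta t}\le\alpha^{-t/2}$. By \eqref{eq:unmod},
\[
 \omega_k-r_k/\gamma_\theta\le\big(b+\beta\sqrt{\tr\Sigma_0}\big)\alpha^k .
\]
Theorem~\ref{thm:loop} and \eqref{eq:kappa} give $r_t\le E\alpha^{t/2}(1+\bar r_t)^{1/2}$, where $E$ is $1+|x_0|+b$ times a constant of the controller. Maximizing over time gives $\bar r_t\le E(1+\bar r_t)^{1/2}$, so $(1+\bar r_t)^{1/2}\le1+E$. Hence $r_t\le E(1+E)\alpha^{t/2}$.

(b) Here $\omega_k\le(1-\lambda)^{-1/2}+\beta\sqrt d\le\gamma_\theta$. Theorem~\ref{thm:loop} and \eqref{eq:kappa} give $\bar r_t\le\gamma_\theta^2e^{\theta W}(1+\bar r_t^2)^\theta$. For $\theta\le1/4$ this implies $\bar r_t\le2\gamma_\theta^4e^{2\theta W}$. Choose $\theta=\min\{1/4,\sqrt{hd/W}\}$.
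\end{pf*}

\begin{pf*}{Proof of Theorem~\ref{thm:lower}.}
All constants in this proof are absolute. Let $T$ be a sufficiently large integer and $N:=5T$. We construct a disturbance giving a peak of at least $2^{T-1}$, provided that
\begin{align}
  W\ge\begin{cases}C_3(h+T^2/h),&h<\infty,\\ C_3T,&h=\infty.\end{cases}\label{eq:budget}
\end{align}
The constant $C_3$ is chosen last. The theorem follows by taking $T=\lfloor\sqrt{hW/(2C_3)}\rfloor$ and $T=\lfloor W/C_3\rfloor$ respectively. Since $h+T^2/h\ge2T$, both cases have $t>W\ge C_3T>N$.

Write $x=(p,y)$ and $w=(w^p,w^y)$. The plant is
\[
 p_{k+1}=3p_k+u_k+w_k^p,\qquad y_{k+1}=w_k^y,
\]
so the disturbance can prescribe $y$ freely. Keep $w=0$ before time $t-N-1$. The loop then stays at rest, because $r_k=0$. Next apply an impulse giving $x_{t-N}=(1/2,y_0)$, and renumber the times $t-N,\dots,t$ as $j=0,\dots,N$. In the new numbering
\[
 \hat\Sigma_0=0,\qquad\Sigma_0\preceq\nu^2I,\qquad\nu^2:=2^Ne^{-W}.
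\]
In particular $K_0=0$ and $|u_0|\le1/4$, as $y_0$ will be small.

The disturbance is switched off at time $N$, or as soon as $|z_j|\ge2^{T-1}$. Assume for contradiction that $|z_j|<2^{T-1}$ for all $j\le N$. Then $10r_j\le4^T$. It is enough to prove
\begin{align}
  |K_jx_j|\ge4^T\qquad\text{for }3T<j\le N.\label{eq:big}
\end{align}
Indeed, \eqref{eq:big} gives $r_{j+1}\ge|u_j|\ge9r_j$ for these $j$, while $r_{j+1}^2\ge r_j^2/2$ always holds. Hence $|u_N|\ge9^{2T}2^{-(3T+3)/2}>2^T$, a contradiction.

Both constructions below satisfy
\begin{align}
\begin{gathered}
  w_j^p=0\ \text{ for }j\le2T,\qquad\textstyle\sum_j|w^p_j|^2\le1/4,\\
  \nu\le y_0,\qquad8y_j\le y_{j+1}\le1/4\ \text{ for }j<N.
\end{gathered}\label{eq:common}
\end{align}
The total energy, including the impulse, is then at most one.

\emph{Step 1: The data are nondegenerate.}
Let $\tau$ be the first time with $|u_\tau|>|p_\tau|$. Until then $|p_j|$ at least doubles in every step, so $1\le\tau<T$. Moreover,
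\[
 |p_0u_\tau-p_\tau u_0|\ge|p_\tau|/4\ge1/8 .
\]
For $2T<j\le N$, let $D_j:=\diag(1,y_{j-1},1)$ and consider the matrix $D_j^{-1}\begin{bmatrix}z_0&z_\tau&z_{j-1}\end{bmatrix}$. Its middle row consists of two entries bounded by $8^{-T}$, followed by $1$. Expansion along this row shows that the determinant has modulus at least $1/8-2\cdot8^{-T}4^{T-1}\ge1/16$. All entries are at most $2^T$, so the inverse has norm at most $C^T$. The three samples enter $\Sigma_j$ with weights at least $2^{-N}$. Together with $\nu\le y_0$, this gives
\begin{align}
  C_0^{-T}D_j^2\preceq\Sigma_j\preceq C_0^TD_j^2,\qquad2T<j\le N.\label{eq:two}
\end{align}
The constant $C_0$ is the same for all disturbances obeying \eqref{eq:common}.

\emph{Step 2: The case $h=\infty$.}
Let $b_0:=10^{-N}2^{-T-2}$ and choose
\[
 w^p=0,\qquad y_0=2^Tb_0,\qquad y_{j+1}=9y_j+b_0u_j .
\]
Then $8y_j\le y_{j+1}\le10y_j$, and \eqref{eq:common} holds for large $C_3$. In the coordinates $(p,y/b_0)$, the data are generated without residuals by the controllable pair
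\[
 A^\circ=\diag(3,9),\qquad B^\circ=\begin{bmatrix}1&1\end{bmatrix}^\top .
\]
In the same coordinates, the regularizer is at most $(\nu/b_0)^2I$ and $\Sigma_j\succeq C_0^{-T}I$ for $j>2T$. By \eqref{eq:ls}, the estimate is within $C^T\nu$ of $(A^\circ,B^\circ)$. This distance is as small as we wish when $C_3$ is large. The estimate is then controllable, so \eqref{eq:ddr} has a solution, whose gain stabilizes the estimate.

The characteristic polynomial of $A^\circ+B^\circ\begin{bmatrix}k_1&k_2\end{bmatrix}$ is
\[
 \chi(s)=(s-3)(s-9)-k_1(s-9)-k_2(s-3).
\]
If its roots lie in the closed unit disc, then $|k_1|=|\chi(3)|/6<3$ and $|k_2|=|\chi(9)|/6>10$. For controllable single input pairs, the gain is a continuous function of the pair and of $\chi$, and these polynomials form a compact set. Hence every stabilizing gain for a sufficiently close pair has $|k_1|\le4$ and $|k_2|\ge9$. Thus $|K_jx_j|\ge9\cdot8^j2^T-4\cdot2^T$, which gives \eqref{eq:big}.

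\emph{Step 3: A persistent estimation error for $h<\infty$.}
With constants $C_1$ and then $C_2$ sufficiently large, put
\[
 \delta_j:=2^jC_1^{-T},\qquad g:=C_2^{1+T/h},\qquad y_j:=g^{j-N}/4 .
\]
Let $\hat\phi_j=(\hat a_j,\hat c_j,\hat b_j)$ be the first row of $\hat\Theta_j$, and let $\phi=(3,0,1)$. For $j>2T$ take $w_j^p=\pm\delta_j$, with the sign that maximizes $|\hat c_{j+1}|$. For $j\le2T$ take $w_j^p=0$. Since $\log(1/y_0)\le C(T+T^2/h)$, condition \eqref{eq:budget} gives $\nu\le\min\{y_0,\delta_0\}$, and \eqref{eq:common} holds.

For $j>2T$, \eqref{eq:ls} gives
\begin{align}
  |(\hat\phi_j-\phi)\Sigma_j^{1/2}|^2\le\sum_{i<j}\delta_i^2+10\nu^2\le\delta_j^2.\label{eq:row}
\end{align}
By \eqref{eq:two} and the choice of $C_1$,
\begin{align}
  |\hat a_j-3|\le\tfrac12,\quad|\hat b_j-1|\le\tfrac12,\quad|\hat c_j|y_{j-1}\le\tfrac12.\label{eq:ab}
\end{align}

We next bound $|\hat c_j|$ from below. The least squares recursion is
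\[
 \hat\phi_{j+1}=\hat\phi_j+(w_j^p+e_j)z_j^\top\Sigma_{j+1}^{-1},\qquad e_j:=(\phi-\hat\phi_j)z_j,
\]
and $|e_j|\le\delta_j\ell_j$ by \eqref{eq:row}. Let $\psi_j$ be the $y$-component of $\Sigma_{j+1}^{-1}z_j$. Our choice of sign gives $|\hat c_{j+1}|=|\hat c_j+e_j\psi_j|+\delta_j|\psi_j|$. Consequently
\begin{align}
  |\hat c_{j+1}|\ge\delta_j|\psi_j|,\qquad|\hat c_{j+1}|\ge\frac{|\hat c_j|}{\sqrt{1+\ell_j^2}}.\label{eq:c}
\end{align}

Let $\pi_j$ be the $(y,y)$ entry of $\Sigma_j^{-1}$. By \eqref{eq:two}, $C_0^{-T}\le\pi_jy_{j-1}^2\le C_0^T$. For $g\ge2C_0$ this gives $\pi_{3T+1}\le2^{-T}\pi_{2T+1}$. So there is $i$ with $2T<i\le3T$ and $\pi_{i+1}\le\pi_i/2$. By the matrix inversion lemma,
\[
 (1+\ell_i^2/\lambda)\psi_i^2=\pi_i/\lambda-\pi_{i+1}\ge\pi_i/2 .
\]
Since $\ell_i\le C^Tg$ by \eqref{eq:two}, we get $|\psi_i|y_i\ge C^{-T}$. The first inequality in \eqref{eq:c} gives $|\hat c_{i+1}|y_i\ge C^{-T}$. For $i<j\le N$, \eqref{eq:det} and \eqref{eq:two} give
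\[
 \prod_{l=i+1}^{j-1}(1+\ell_l^2)\le2^{3N}\frac{\det\Sigma_j}{\det\Sigma_{i+1}}\le C^T\frac{y_{j-1}^2}{y_i^2}.
\]
The second inequality in \eqref{eq:c} now yields
\begin{align}
  |\hat c_j|\,y_{j-1}\ge C^{-T},\qquad3T<j\le N,\label{eq:clow}
\end{align}
with $C$ independent of $C_2$.

\emph{Step 4: The predictor magnifies the error.}
Fix $3T<j\le N$ and drop the index on $\hat a_j,\hat b_j$. In the coordinate $\tilde y=y/y_j$, the model in \eqref{eq:mpc} is
\[
 p_+=\hat ap+f\tilde y+\hat bu,\qquad\tilde y_+=g\tilde y+\xi^\top(p,\tilde y,u),
\]
with initial state $(p_j,1)$ and $f=\hat c_jy_j$. By \eqref{eq:ab} and \eqref{eq:clow}, $C^{-T}g\le|f|\le g$. The row $(0,g,0)$ fits the $y$-data without residuals, so \eqref{eq:ls} and \eqref{eq:two} give $|\xi|\le C^Tg^2\nu/y_0$.

First suppose $\xi=0$. Then \eqref{eq:mpc} is a scalar problem for $p$ with the known forcing $fg^k$. Its cost-to-go at stage $k$ is $S_kp^2+2q_kp$ plus a constant, where $S_h=1$, $q_h=0$ and
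\[
 S_k=1+\frac{\hat a^2S_{k+1}}{1+\hat b^2S_{k+1}},\qquad
 q_k=\frac{\hat a(S_{k+1}fg^k+q_{k+1})}{1+\hat b^2S_{k+1}} .
\]
The first input is
\[
 -\frac{\hat b\,(S_1\hat ap_j+S_1f+q_1)}{1+\hat b^2S_1}.
\]
By \eqref{eq:ab}, $1\le S_k\le50$. All $q_k$ with $k<h$ have the sign of $f$, so there is no cancellation. Keeping only the forcing at stage $h-1$, the first input has modulus at least
\[
 c^hg^{h-1}|f|-7|p_j|\ge(cg)^hC^{-T}-7\cdot2^T .
\]
Here $c$ and $C$ are independent of $C_2$, and $(cg)^h=(cC_2)^hC_2^T$. For large $C_2$ the modulus is therefore at least $4^T+1$.

Finally, restore $\xi$, which has norm at most one by \eqref{eq:budget}. All model coefficients are bounded by $Cg$, and the cost weight of $\tilde y$ is $y_j^2\le1$. In the notation of Lemma~\ref{lem:lip}, we thus have
\begin{gather*}
 |\mathbf a|\le(Cg)^h2^T,\qquad|\hat{\mathbf a}-\mathbf a|\le(Cg)^h2^T|\xi|,\\
 \|\hat{\mathbf B}-\mathbf B\|\le(Cg)^h|\xi| .
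\end{gather*}
The first input changes by at most
\[
 (Cg)^{2h}\,C^Tg^2\nu/y_0\le C^{\,h+T^2/h}e^{-W/2}.
\]
This is at most one when $C_3$ is large. Hence \eqref{eq:big} holds.
\end{pf*}

\begin{pf*}{Proof of Corollary~\ref{cor:gain}.}
From
\[
 \lambda^t\Sigma_0+\eta\|z\|_t^2I\preceq\Sigma_t\preceq\lambda^t\Sigma_0+(1+\eta)\|z\|_t^2I
\]
we get $\kappa_t\le\kappa:=\max\{\cond\Sigma_0,1+1/\eta\}$. The bound on $\eta$ gives
\[
 \omega_k-r_k/\gamma_1\le\|w\|_k+\beta\sqrt{\lambda^k\tr\Sigma_0}.
\]
Apply Theorem~\ref{thm:loop} with $\theta=1$ and use $\lambda\le\alpha^2$. With $H:=C\gamma_1\kappa$,
\begin{align}
  \frac{|z_t|^2}{H^2}\le\alpha^{2t}(|x_0|^2+\tr\Sigma_0)+\sum_{k<t}\alpha^{2(t-1-k)}|w_k|^2.\label{eq:conv}
\end{align}

For a time-varying plant, fix $t$. The data up to time $t$ are also generated by the constant plant $\Theta_t$ with disturbance $w_k+(\Theta_k-\Theta_t)z_k$. Hence \eqref{eq:conv} holds with $|w_k|^2$ replaced by $2|w_k|^2+2\rho^2(t-k)^2|z_k|^2$. Choose $\rho$ so that
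\[
 2\rho^2H^2\sum_{i\ge1}i^2\alpha^{2(i-1)}\le\tfrac12 .
\]
Summing over $t\le T$ and moving the terms in $z$ to the left gives \eqref{eq:gain} with $G^2=4H^2/(1-\alpha^2)$. The stated bound on $G$ follows from $1-\alpha^2\ge\sigma$ and the definition of $\gamma_1$.
\end{pf*}

\end{document}
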